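# The Cost of Channel Tracking: Feedback Capacity of Slowly Fading Noncoherent MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order in the slow-fading limit, the capacity lost to channel uncertainty on a multi-antenna Rayleigh link with output feedback. Neither terminal knows the channel. If the Doppler spectrum has width $\varepsilon$ and tails of order $|\omega|^{-\beta}$ with $\beta>1$, the gap to the water-filling capacity is $(\kappa+o(1))\varepsilon^{(\beta-1)/(2\beta-1)}$. The constant $\kappa$ is explicit for all antenna numbers and every signal-to-noise ratio. For Gauss–Markov fading the gap is of order $\varepsilon^{1/3}$. The converse covers all feedback codes and adapts an argument from adaptive control: water-filling has singular Fisher information, and the information a code gathers in the missing directions is bounded by the rate it gives up. Water-filling on the predicted channel, with a weak data-bearing probe added, attains the bound.

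**Contents.** 1 Introduction · 2 Water-Filling, Regret and a Reduction to Bayesian Filtering · 3 Probing and Regret · 4 Feedback Capacity under Slow Fading · 5 A Matching Scheme · References · A Proofs for the Reduction · B Wiener Filtering

## 1 Introduction

A transmitter with several antennas gains much from knowing its channel, since it can then concentrate power on the strong modes. Without reciprocity, this knowledge must come from what it sends and what the receiver reports back. But a transmitter that uses only the strong modes observes nothing about the others, and so cannot tell which way to turn its beams as the channel drifts.

Practical systems deal with this by sending pilots, and the rates of such schemes have been studied at length. That work does not say how much of the loss is unavoidable. We answer this question for slow stationary fading, with a converse for arbitrary codes and a scheme that matches it, constant included.

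### 1.1 Problem Formulation

With $M$ transmit and $N$ receive antennas, the channel is
$$Y_t=H_tX_t+Z_t,\qquad Z_t\ \text{iid }\mathcal{CN}(0,I_N).$$
The fading is independent of the noise and satisfies two standing assumptions.

- **A1.** $H_t=H(t)$, where the entries of $H(x)$, $x\in\mathbb R$, are independent copies of $g(\varepsilon x)$. The process $g$ is stationary, circularly symmetric Gaussian and of unit variance, with $\mathbf E\,g(x)\overline{g(0)}=\int e^{i\omega x}S(\omega)\,d\omega/2\pi$.
- **A2.** For some $\beta>1$ and $\sigma>0$, the function $(1+|\omega|)^\beta S(\omega)$ is bounded away from $0$ and $\infty$ and tends to $\sigma$ as $|\omega|\to\infty$.

This includes all Matérn spectra and all rational spectra without real zeros. The choice $S(\omega)=(\omega^2+1/4)^{-1}$ gives the Gauss–Markov model
$$H_{t+1}=e^{-\varepsilon/2}H_t+\sqrt{1-e^{-\varepsilon}}\,G_t,\tag{1.1}$$
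with independent standard Gaussian matrices $G_t$.

In a feedback code, $X_t$ is a function of a uniform message $\mathsf m$ and of $Y^{t-1}$, subject to $\sum_{t\le n}\mathbf E\|X_t\|^2\le nP$. The decoder sees only $Y^n$. Let $\mathsf C(\varepsilon)$ be the capacity, and let $\mathsf C_\star$ be the capacity when both terminals know the fading. We study the *regret*
$$\mathsf R(\varepsilon)\triangleq\mathsf C_\star-\mathsf C(\varepsilon)$$
as $\varepsilon\to0$, with $M,N,P$ and $S$ fixed.

### 1.2 Contribution

Theorem 4.1 shows that
$$\mathsf R(\varepsilon)=(\kappa+o(1))\,\varepsilon^\alpha,\qquad \alpha\triangleq\frac{\beta-1}{2\beta-1},$$
with an explicit $\kappa$ that is positive exactly when $M\ge2$.

The converse takes its main idea from Ziemann and Sandberg [22]. They bound the regret of adaptive linear quadratic control by showing that the optimal policy has singular Fisher information, and that any policy's information on the nullspace is at most a multiple of its regret. Van Trees' inequality then closes the argument. In our setting the idea reads
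$$\text{information about the idle modes}\ \lesssim\ \text{gap to }\mathsf C_\star .$$

Three further difficulties arise here. A coding rate is not a sum of stage costs. The unknown parameter is a whole path, and the nullspace moves with it. Finally, a sharp constant requires that estimation error not be counted a second time as probing.

### 1.3 Related Work

The benchmark $\mathsf C_\star$ is given by water-filling over time and space [9, 20]. Noncoherent channels without feedback have a large literature, including [16, 7]. For Gauss–Markov fading known to the receiver, see [8]. Without feedback, joint processing of pilots and data removes much of the loss of pilot-based reception [11, 6]. The usual spectral bound on the receiver's estimation penalty (see [5]) is of order $\varepsilon^{1-1/\beta}$ under A2, which is far smaller than $\varepsilon^\alpha$. Our converse shows that no coding or processing brings the closed-loop loss down to that level.

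With feedback, most results concern particular architectures [18, 13, 1]. Santipach and Honig [18] state as an open problem the capacity with feedback and no channel knowledge at either end, in the block-fading model. Chen [4] treats arbitrary codes in that model, with one receive antenna, and bounds the growth of capacity with the number of transmit antennas. We address the same question for stationary fading. We know of no earlier converse that identifies even the exponent of $\mathsf R(\varepsilon)$.

| Paper | Fading | Codes | Result |
|---|---|---|---|
| [18] | block | pilots, quantized beams | large-system rate bounds |
| [13] | block, multiuser | pilots, zero-forcing | achievable gap $O(T^{-1/2})$ at block length $T$ |
| [1] | Gauss–Markov, $M=1$ | adaptive pilots | achievable rates |
| [4] | block, $N=1$ | all | scaling bounds as $M\to\infty$ |
| Theorem 4.1 | A1–A2, any $M,N$ | all | $\mathsf R=(\kappa+o(1))\varepsilon^\alpha$ |

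Uninformative optimal actions also drive lower bounds for linear bandits [17], pricing [3, 12] and control [19]. Drifting control systems are treated in [15]. We use three further established tools: converses by auxiliary output laws [14], Bayesian Cramér–Rao bounds on path space [2], and the Yovits–Jackson filtering formula [21, 10].

### 1.4 Notation

The norm $\|\cdot\|$ is Euclidean or Frobenius, $^*$ is the adjoint, and $\hat\varphi(\omega)=\int\varphi(\tau)e^{-i\omega\tau}d\tau$. The matrices $H$ and $G$ have iid $\mathcal{CN}(0,1)$ entries. We write $\overline{\mathbf E}=n^{-1}\sum_{t=1}^n\mathbf E$. Constants $C$ do not depend on $\varepsilon$ or on the code. Set
$$s\triangleq\varepsilon^\alpha,\qquad a\triangleq\varepsilon/s^2=s^{1/(\beta-1)}.$$
Tracking will take place on the time scale $s^{-2}$, over which $g$ advances by $a\to0$. The symbol $O(s^{p+})$ means $O(s^{p+\delta})$ for some $\delta>0$.

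Fix $\nu$ with $1-1/\beta<\nu<\min(1,\beta-1)$. By A2, $\mathbf E|g(x)-g(0)|^2\le C|x|^\nu$. Since $\varepsilon/s=s^{\beta/(\beta-1)}$, we can fix a small $\delta_0\in(0,1)$ such that
$$L\triangleq\lceil s^{-1-\delta_0}\rceil\quad\text{satisfies}\quad L^{-1}\log L+(\varepsilon L)^\nu=O(s^{1+}).\tag{1.2}$$

## 2 Water-Filling, Regret and a Reduction to Bayesian Filtering

**Water-filling.** For $\mu>0$ and $h\in\mathbb C^{N\times M}$, let
$$V(h)=\max_{Q\succeq0}\{\log\det(I+hQh^*)-\mu\operatorname{tr}Q\}.$$
Let $(\lambda_j,v_j)_{j\le M}$ be the eigenpairs of $h^*h$. Mode $j$ is *active* if $\lambda_j>\mu$ and *idle* otherwise. The maximizer is $Q_\star(h)=\sum_{i\text{ active}}(\mu^{-1}-\lambda_i^{-1})v_iv_i^*$. Put
$$\Omega(h)=(I+hQ_\star(h)h^*)^{-1},\qquad \Lambda(h)=(\mu I-h^*h)_+ .$$
In a singular basis one checks that
$$V=\sum_{i\text{ active}}\Big(\log\frac{\lambda_i}{\mu}+\frac{\mu}{\lambda_i}-1\Big)=-\log\det\Omega+\operatorname{tr}\Omega-N,\qquad h^*\Omega h=\mu I-\Lambda.\tag{2.1}$$
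We have $\mathsf C_\star=\min_\mu\{\mu P+\mathbf EV(H)\}$. From now on $\mu$ is the minimizer. It solves $\mathbf E\operatorname{tr}Q_\star(H)=P$ and equals $d\mathsf C_\star/dP$.

To each idle mode we attach a *price* and a *value*:
$$\ell_j\triangleq\mu-\lambda_j,\qquad w_j\triangleq\sum_{i\text{ active}}\frac{1-\mu/\lambda_i}{\lambda_i-\lambda_j}.\tag{2.2}$$
Both are bounded. The price is the net loss per unit of power placed in the mode. The value is the loss per unit of error variance in it, as we now make precise.

Define $\mathcal J(h,\Sigma)=\mathbf EV(h+G\Sigma^{1/2})-V(h)$. Call $h$ *regular* if it has full rank and distinct singular values, and no $\lambda_j$ equals $\mu$. Regular matrices form an open set of full measure. Let $\mathcal O$ consist of those with at least one active mode.

**Lemma 2.1.**

(a) For $Q\succeq0$, replacing $h$ by $h+G\Sigma^{1/2}$ does not decrease $\log\det(I+hQh^*)$ in expectation. Moreover, $0\le\mathcal J(h,\Sigma)\le C\operatorname{tr}\Sigma$.

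(b) Locally uniformly in $(h,\mu)$ with $h$ regular,
$$\mathcal J(h,\Sigma)=\operatorname{tr}W(h)\Sigma+O(\|\Sigma\|^{3/2}).$$
Here $W\succeq0$ is bounded and continuous, commutes with $h^*h$, and satisfies $Wv_j=w_jv_j$ for idle $j$.

(c) For all $h$ and $D$, $\ \Omega(h+D)\preceq(1+C\|D\|+C\|D\|^2)\,\Omega(h)$.

*Proof.* A Lipschitz scalar function acts on Hermitian matrices as a Lipschitz map in Frobenius norm. Applying this to the Hermitian dilation of $h$ shows that $V$, $\nabla V$ and $(I-hh^*/\mu)_+$ are globally Lipschitz in $h$.

(a) By Cauchy–Binet, $\det(I+hQh^*)$ is a sum of squared moduli of polynomials in $h$. Its logarithm is therefore plurisubharmonic, and circular symmetry of $G$ gives the first claim. Taking $Q=Q_\star(h)$ gives $\mathcal J\ge0$. The upper bound holds because $\nabla V$ is Lipschitz.

(b) The function $V$ is smooth near a regular $h$. Taylor's formula gives the expansion, and (a) gives $0\preceq W\preceq CI$.

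By unitary invariance, take $h$ diagonal. For each diagonal unitary $D$ there is a unitary $D'$ with $D'hD^*=h$. Hence $\mathcal J(h,D\Sigma D^*)=\mathcal J(h,\Sigma)$, so $W$ is diagonal.

Adding a small vector $z$ to an idle column $j$ moves each active eigenvalue by $\lambda_i|z_i|^2/(\lambda_i-\lambda_j)+O(\|z\|^3)$. Since $\lambda_i\,\partial V/\partial\lambda_i=1-\mu/\lambda_i$, we get $W_{jj}=w_j$.

(c) Write $\Omega(h)^{-1}=hh^*/\mu+(I-hh^*/\mu)_+$. Let $h'=h+D$ and $\Omega'=\Omega(h')$. Since $\Omega'\preceq I$ and $h'^*\Omega'h'\preceq\mu I$,
$$\|\Omega'^{1/2}(\Omega(h)^{-1}-\Omega'^{-1})\Omega'^{1/2}\|\le C(\|D\|+\|D\|^2).$$
The claim follows by inversion. ∎

We set $W=0$ at matrices that are not regular.

**The transmitter's filter.** Let $\mathcal F_t$ contain the message and $Y^t$, so that $X_t$ is $\mathcal F_{t-1}$-measurable. Write
$$\hat H_t=\mathbf E[H_t|\mathcal F_{t-1}],\qquad E_t=H_t-\hat H_t .$$
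Even with feedback, the log-likelihood is quadratic in the fading path. So, given $\mathcal F_{t-1}$, the error $E_t$ has the law of $G\Sigma_t^{1/2}$, where $\Sigma_t\preceq I$ is the covariance one would obtain by treating the realized inputs as fixed. Put $\gamma_t=X_t^*\Sigma_tX_t$. The next lemma says that the channel is known accurately along the direction actually transmitted.

**Lemma 2.2.** If $n\ge L$ and $\overline{\mathbf E}\|X_t\|^2\le C$, then $\overline{\mathbf E}\log(1+\gamma_t)=O(s^{1+})$.

*Proof.* Fix the inputs in a window of at most $L$ symbols starting at $t_0$, with total energy $\mathcal E$. Discarding all other observations increases each $\gamma_t$. By the chain rule, the sum of $\log(1+\gamma_t)$ over the window is then at most $\log\det(I+\mathsf K)$, where $\mathsf K$ is the prior covariance of one row of $(H_tX_t)_t$.

Splitting $H_t=H_{t_0}+(H_t-H_{t_0})$ gives $\mathsf K\preceq2\mathsf K_1+2\mathsf K_2$. Here $\mathsf K_1$ has rank at most $M$ and trace $\mathcal E$, while $\operatorname{tr}\mathsf K_2\le C(\varepsilon L)^\nu\mathcal E$. Thus
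$$\log\det(I+\mathsf K)\le M\log(1+2\mathcal E)+C(\varepsilon L)^\nu\mathcal E.$$
Sum over windows and apply Jensen's inequality and (1.2). ∎

**Regret representation.** For the converse it suffices to consider a sequence $\varepsilon\to0$ along which $\mathsf R(\varepsilon)=O(s)$. By Fano's inequality, each $\varepsilon$ has a code of length $n\ge s^{-4}$ with
$$I(\mathsf m;Y^n)/n\ge\mathsf C(\varepsilon)-2s^2.$$
We call these codes a *low regret family*, and set $X_t=0$ outside $1,\dots,n$.

In the converse only, we fix $\eta>0$ and add to $\mathcal F_t$ the fictitious observations
$$H_u+(\eta s)^{-1/2}G_u,\qquad u\in\mathbb Z,\ u\le t,\tag{2.3}$$
with independent standard Gaussian $G_u$. The code does not use them. They add little information, but they keep the filter well behaved for every code. Lemma 2.2 remains valid.

**Lemma 2.3.** With (2.3), $\Sigma_t\preceq CsI$ surely. Moreover, for $1\le r\le s^{-2}$,
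$$\overline{\mathbf E}\|E_{t+r}-E_t\|^2\le Cs\,(rs^2)^{\nu/2}.$$

Call $\Xi_t\ge0$ *tame* if $\mathbf E[\Xi_t^p|\mathcal F_{t-1}]\le C_p$ for every $p$. The next lemma takes the place of a peak power constraint.

**Lemma 2.4.** Consider a low regret family. Let $\Xi_t$ be tame, and let $\zeta_t\ge0$ satisfy $\overline{\mathbf E}\zeta_t=O(s^{1+})$ and $\mathbf E[\zeta_t^2|\mathcal F_{t-1}]\le Cs$. Then
$$\overline{\mathbf E}(1+\|X_t\|^2)\,\Xi_t\zeta_t=o(s).$$

**Proposition 2.1.** Let $\chi$ be Lipschitz, $[0,1]$-valued and compactly supported in $\mathcal O$. For a low regret family,
$$\mathsf R(\varepsilon)\ge\overline{\mathbf E}\,\chi(\hat H_t)\big[X_t^*\Lambda(\hat H_t)X_t+\operatorname{tr}W(\hat H_t)\Sigma_t\big]-o(s).\tag{2.4}$$

These three statements are proved in Appendix A. The first term of (2.4) is the cost of probing and the second is the cost of estimation error. Probing is measured against the predicted channel rather than the true one, which prevents double counting.

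## 3 Probing and Regret

### 3.1 Water-Filling as a Degenerate Experiment

Consider perturbing one row of the fading path by a function $f$. The Bayesian Fisher information available at time $t$ in this direction is
$$\mathtt I_t(f)=\int\frac{\varepsilon\|\hat f(\omega)\|^2}{S(\omega/\varepsilon)}\frac{d\omega}{2\pi}+\sum_{u<t}\|f(u)X_u\|^2+\eta s\sum_{u<t}\|f(u)\|^2.\tag{3.1}$$
The three terms come from the prior, the code and (2.3). If the inputs lie in the active modes and $f$ lies in the idle modes, the middle term vanishes. Yet such perturbations matter for the rate, because $w_j>0$ on $\mathcal O$. This is the analogue of uninformativeness in [22].

The form $\mathtt I_t$ is the precision of a Gaussian posterior, so Van Trees' inequality holds for each realization of the inputs:
$$v^*\Sigma_tv\ge2\operatorname{Re}f(t)v-\mathtt I_t(f).$$
Let $B$ be Hermitian and let $F$ be a smooth, compactly supported, $M\times M$ matrix-valued function. Pairing the rows of $F$ with the columns of $B$ gives
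$$\operatorname{tr}B^2\Sigma_t\ge2\operatorname{Re}\operatorname{tr}F(t)B-\mathtt I_t(F).\tag{3.2}$$
This is a deterministic inequality. Hence $F$ may depend on the true channel and on future data.

The best shape of $F$ comes from a scalar problem. Define
$$\|\varphi\|_\beta^2=\int|\hat\varphi|^2\frac{|\omega|^\beta}{\sigma}\frac{d\omega}{2\pi},\qquad J(k)=\int|1-\hat k|^2\frac{\sigma}{|\omega|^\beta}\frac{d\omega}{2\pi},\qquad A=\frac{\sigma^{1/\beta}}{\sin(\pi/\beta)},$$
$$c_\beta\triangleq\min_{q>0}\{q+Aq^{1/\beta-1}\}=\alpha^{-\alpha}\Big(\frac A{1-\alpha}\Big)^{1-\alpha},\tag{3.3}$$
and let $q_\star$ be the minimizer.

**Lemma 3.1.** Over real $\varphi\in C_c^\infty(\mathbb R)$ with $\int_{-\infty}^0\varphi^2\le1$, and real $k\in C_c^\infty(0,\infty)$,
$$\sup_\varphi\{2\varphi(0)-\|\varphi\|_\beta^2\}\ \ge\ c_\beta\ \ge\ \inf_k\{q_\star+J(k)+\|k\|_2^2/q_\star\}.$$

The proof is in Appendix B.1.

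### 3.2 What a Low Regret Code Can Learn

Write $\Phi(h)=\sum_{j\text{ idle}}\ell_j^\alpha w_j^{1-\alpha}$.

**Proposition 3.1.** Let $\varphi$ be as in Lemma 3.1. Let $\chi_0$ be smooth, $[0,1]$-valued and compactly supported in $\mathcal O$. For a low regret family,
$$\liminf\frac{\mathsf R(\varepsilon)}s\ge\big(2\varphi(0)-\|\varphi\|_\beta^2\big)\,\mathbf E\chi_0(H)\Phi(H).$$

*Proof.* We apply (3.2) to a perturbation that follows the idle modes of a smoothed version of $\hat H$. Choose $\chi$ in Proposition 2.1 equal to one on the support of $\chi_0$.

*Step 1: the profile.* For $h\in\mathcal O$, let $b_j=(w_j/\ell_j)^{1/(2\beta-1)}$ and
$$\Psi(\tau;h)=\chi_0(h)\sum_{j\text{ idle}}\sqrt{\ell_jb_j}\;\varphi(b_j\tau)\,v_jv_j^* .$$
Extended by zero, $\Psi$ is smooth and compactly supported in $(\tau,h)$. Since $\sqrt{\ell_jb_jw_j}=\ell_jb_j^\beta=\ell_j^\alpha w_j^{1-\alpha}$ and $\chi_0^2\le\chi_0$,
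$$2\operatorname{tr}\Psi(0;h)W(h)^{1/2}-\|\Psi(\cdot;h)\|_\beta^2\ge\big(2\varphi(0)-\|\varphi\|_\beta^2\big)\chi_0(h)\Phi(h).\tag{3.4}$$
Put $\Gamma=\chi_0\Lambda^{1/2}$, a Lipschitz function of $h$. By convergence of Riemann sums, uniformly in $h$,
$$s^2\sum_{r\ge1}\Psi(-s^2r;h)^2\preceq(1+o(1))\,\Gamma(h)^2.\tag{3.5}$$

*Step 2: smoothing the estimate.* Choose $\rho\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. For a small $\delta>0$, let $T=s^{\delta-2}$ and
$$\bar H(x)=\int\rho(y)\big[H(x+Ty)-E_{\lceil x+Ty\rceil}\big]dy.$$
At an integer $u$,
$$\bar H(u)-\hat H_u=\int\rho(y)[H(u+Ty)-H(u)]\,dy-\int\rho(y)[E_{\lceil u+Ty\rceil}-E_u]\,dy.$$
By A2 and the moment conditions, the first term is Gaussian with variance at most $C(\varepsilon T)^{\beta-1}=Cs^{1+\delta(\beta-1)}$. Lemma 2.3 controls the second. Therefore
$$\overline{\mathbf E}\|\bar H(t)-\hat H_t\|^2=O(s^{1+}),\tag{3.6}$$
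and every moment of $\|\bar H(u)-\hat H_u\|/\sqrt s$ is bounded.

Let $[-\tau_0,\tau_0]$ contain the $\tau$-support of $\Psi$. Let $\mathcal E_t$ be the event that $\|\bar H(u)-\hat H_u\|\le s^{1/4}$ for all integers $u$ with $|u-t|\le\tau_0s^{-2}$. A union bound gives $\mathbf P(\mathcal E_t)\to1$, uniformly in $t$.

For $j\ge1$, the $j$th derivative of $\tau\mapsto\bar H(t+\tau/s^2)$ has $L^p$ norm at most $C_ps^{-j\delta}(a^{\nu/2}+\sqrt s)$. To see this, move the derivatives onto $\rho$ and use $\int\rho^{(j)}=0$. Fix $\delta$ so small that this bound tends to zero for $j\le\lceil\beta\rceil$. Also, $\bar H(t+\tau/s^2)-H_t\to0$ in every $L^p$ for $|\tau|\le\tau_0$. The chain rule now gives, in the Sobolev norm of order $\lceil\beta\rceil$ in $\tau$,
$$\mathbf E\big\|\Psi(\tau;\bar H(t+\tau/s^2))-\Psi(\tau;H_t)\big\|^2_{\mathrm{Sob}}\to0,\tag{3.7}$$
uniformly in $t$.

*Step 3: regret bounds information.* Define
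$$F_t(x)=s\,\mathbf 1_{\mathcal E_t}\,\Psi\big(s^2(x-t);\bar H(x)\big).$$
We bound the three terms of $\mathtt I_t(F_t)$.

For the prior term, rescale frequency by $s^2$ and use $\varepsilon=sa^\beta$. The spectral weight becomes $s\,a^\beta/S(\omega/a)$. By A2, $a^\beta/S(\omega/a)$ is at most $C(1+|\omega|)^\beta$ and tends to $|\omega|^\beta/\sigma$. By (3.7), the expected prior term is at most $s\,\mathbf E\|\Psi(\cdot;H)\|_\beta^2+o(s)$.

The fictitious observations contribute at most $C_0\eta s$, where $C_0$ depends only on $\Psi$.

For the code's term, exchange the sums over $t$ and $u$ and use (3.5):
$$\overline{\mathbf E}\sum_{u<t}\|F_t(u)X_u\|^2\le(1+o(1))\,\overline{\mathbf E}\Big[\|\Gamma(\bar H(t))X_t\|^2\,\mathbf 1\{\|\bar H(t)-\hat H_t\|\le s^{1/4}\}\Big].$$
By (3.6), Lemma 2.4 applies to $\zeta_t=\min(\|\bar H(t)-\hat H_t\|^2,\sqrt s)$. So replacing $\bar H(t)$ by $\hat H_t$ inside $\Gamma$ changes the square root of the right side by $o(\sqrt s)$. We also have $\Gamma^2\preceq\chi\Lambda$, and the probing term of (2.4) is $O(s)$. Hence
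$$\overline{\mathbf E}\sum_{u<t}\|F_t(u)X_u\|^2\le\overline{\mathbf E}\,\chi(\hat H_t)X_t^*\Lambda(\hat H_t)X_t+o(s).\tag{3.8}$$
This is the information–regret inequality, with constant one.

*Step 4: conclusion.* Apply (3.2) with $F=F_t$ and $B=(\chi W)(\hat H_t)^{1/2}$, and insert the result in (2.4). By (3.8), the probing cost covers the code's information. Both $\hat H_t$ and $\bar H(t)$ approach $H_t$ in probability, so bounded convergence gives
$$\mathsf R(\varepsilon)/s\ge\mathbf E\big[2\operatorname{tr}\Psi(0;H)W(H)^{1/2}-\|\Psi(\cdot;H)\|_\beta^2\big]-C_0\eta-o(1).$$
Use (3.4), let $\varepsilon\to0$, and then let $\eta\to0$. ∎

## 4 Feedback Capacity under Slow Fading

**Theorem 4.1.** Assume A1 and A2. For all $M,N\ge1$ and $P>0$, as $\varepsilon\to0$,
$$\mathsf C(\varepsilon)=\mathsf C_\star-(\kappa+o(1))\,\varepsilon^\alpha,\qquad\alpha=\frac{\beta-1}{2\beta-1},$$
where, with $c_\beta$ as in (3.3) and $\lambda_1,\dots,\lambda_M$ the eigenvalues of $H^*H$,
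$$\kappa=c_\beta\,\mathbf E\Phi(H)=c_\beta\,\mathbf E\sum_{j:\lambda_j<\mu}(\mu-\lambda_j)^\alpha\Bigg(\sum_{i:\lambda_i>\mu}\frac{1-\mu/\lambda_i}{\lambda_i-\lambda_j}\Bigg)^{1-\alpha}.$$

*Proof.* If $\liminf\mathsf R(\varepsilon)/s$ is finite, choose a low regret family along a sequence attaining it. In Proposition 3.1, let $\chi_0\uparrow\mathbf 1_{\mathcal O}$ and optimize $\varphi$ by Lemma 3.1. Since $\Phi=0$ almost everywhere outside $\mathcal O$, we get $\liminf\mathsf R(\varepsilon)/s\ge\kappa$. The reverse inequality is Proposition 5.1. ∎

**Corollary 4.1.** For the Gauss–Markov channel (1.1),
$$\lim_{\varepsilon\to0}\frac{\mathsf R(\varepsilon)}{\varepsilon^{1/3}}=3\,\mathbf E\sum_{j\text{ idle}}\Big(\frac{\ell_jw_j^2}{4}\Big)^{1/3}.$$
If $N=1$, the limit equals $3(M-1)\,\mathbf E\big[(\mu(\lambda-\mu)_+^2/4\lambda^4)^{1/3}\big]$ with $\lambda\sim\mathrm{Gamma}(M,1)$.

This is the case $\beta=2$, $\sigma=1$. We add several comments.

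- The constant is positive exactly when active and idle modes coexist with positive probability, that is, when $M\ge2$.
- The exponent increases from $0$ to $1/2$ as the fading becomes smoother. The shape of the spectrum enters only through $\beta$ and $\sigma$.
- The converse is unchanged if private or shared randomness is appended to $\mathsf m$. It therefore covers quantized, noisy and delayed feedback, which a transmitter with output feedback can simulate.
- The matching scheme uses noiseless output feedback. The theorem does not give the capacity at a fixed $\varepsilon$, and it does not cover band-limited spectra.

## 5 A Matching Scheme

Let $b(h)$ be a positive definite $M\times M$ matrix that takes finitely many values and is locally constant at almost every $h$. Fix a multiplier $\mu'$, and mark by a prime the quantities of Section 2 computed with it.

The scheme runs in frames of $n=\lceil s^{-4}\rceil$ symbols and restarts its filter in each frame. From code symbols $U_t$, iid $\mathcal{CN}(0,I_M)$, it sends
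$$X_t=Q_t^{1/2}U_t,\qquad Q_t=Q'_\star(\hat H_t)+s\,q_\star\,b(\hat H_t)^\beta.\tag{5.1}$$
Here $\mathcal F_t=\sigma(U^t,Y^t)$, and there are no fictitious observations. The probe carries data, which lowers its price from $\mu$ to $\mu-\lambda_j$. To the transmitter, who knows the data, it serves as a pilot.

**Lemma 5.1.** Let $k\in C_c^\infty(0,\infty)$ be real with $J(k)<\infty$, and put $e_k=J(k)+\|k\|_2^2/q_\star$. Under (5.1), $\overline{\mathbf E}\|E_t\|^2=O(s)$, locally uniformly in $\mu'$. If $\mu'\to\mu$, then
$$\overline{\mathbf E}\,\mathcal J'(\hat H_t,\Sigma_t)\le s\,e_k\,\mathbf E\operatorname{tr}W(H)b(H)^{1-\beta}+o(s).$$

The proof is in Appendix B.2.

**Proposition 5.1.** $\limsup_{\varepsilon\to0}\mathsf R(\varepsilon)/s\le\kappa$.

*Proof.* Let $R'=I(U^n;Y^n)/n$ and $P'=\overline{\mathbf E}\operatorname{tr}Q_t$.

*Coding.* Any rate below $R'$ is achievable at any power above $P'$. Indeed, draw Gaussian codewords spanning many frames, and threshold the sum of the single-frame information densities. The fading has a spectral density and is therefore mixing, so the frames form an ergodic sequence. This handles the true codeword. For an independent codeword, the product of the likelihood ratios has mean one, so Markov's inequality and a union bound apply. Markov's inequality also gives a fixed positive probability that the random codebook meets the power constraint. A suitable deterministic codebook therefore exists.

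*The rate.* We have $I(U^n;Y^n)\ge I(U^n;Y^n|H^n)-I(H^n;Y^n|U^n)$. The last term equals $N\sum_t\mathbf E\log(1+\gamma_t)$, which is $n\,o(s)$ by Lemma 2.2. Conditioning the $t$th output entropy further on $U^{t-1}$, and then using Lemma 2.1(a), gives
$$\tfrac1nI(U^n;Y^n|H^n)\ge\overline{\mathbf E}\log\det(I+H_tQ_tH_t^*)\ge\overline{\mathbf E}\log\det(I+\hat H_tQ_t\hat H_t^*).$$
For $B\succeq0$ we have $\log\det(I+B)\ge\operatorname{tr}B-(\operatorname{tr}B)^2/2$. With (2.1), this yields
$$\log\det(I+\hat H_tQ_t\hat H_t^*)-\mu'\operatorname{tr}Q_t\ge V'(\hat H_t)-sq_\star\operatorname{tr}\Lambda'(\hat H_t)b(\hat H_t)^\beta-Cs^2.\tag{5.2}$$
Also, $\mathbf EV'(\hat H_t)=\mathbf EV'(H)-\mathbf E\mathcal J'(\hat H_t,\Sigma_t)$. By Lemma 5.1, whenever $\mu'\to\mu$,
$$R'-\mu'P'\ge\mathbf EV'(H)-s\,\mathbf E\operatorname{tr}\big[q_\star\Lambda b^\beta+e_kWb^{1-\beta}\big](H)-o(s).\tag{5.3}$$

*The power constraint.* By time sharing, capacity is concave in the power. Let $\mu_\varepsilon$ be a supporting slope at $P$. For every $\mu'$,
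$$R'\le\mathsf C(\varepsilon)+\mu_\varepsilon(P'-P).\tag{5.4}$$
For fixed $\mu'$, Lemma 5.1 and (5.2) show that $P'$ tends to the water-filling power for $\mu'$, and that $\liminf R'$ is at least the corresponding capacity. Since $\mathsf C(\varepsilon)\le\mathsf C_\star$, taking $\mu'$ on either side of $\mu$ in (5.4) forces $\mu_\varepsilon\to\mu$.

Now take $\mu'=\mu_\varepsilon$. Combining (5.3), (5.4) and $\mu'P+\mathbf EV'(H)\ge\mathsf C_\star$ gives
$$\limsup\mathsf R(\varepsilon)/s\le\mathbf E\operatorname{tr}\big[q_\star\Lambda b^\beta+e_kWb^{1-\beta}\big](H).$$

*The probe.* Let $b$ approximate $\big((W+cI)(\Lambda+cI)^{-1}\big)^{1/(2\beta-1)}$, and then let $c\downarrow0$. The matrices $W$ and $\Lambda$ are bounded and commute, so the right side tends to $(q_\star+e_k)\mathbf E\Phi(H)$. Optimizing $k$ by Lemma 3.1 finishes the proof. ∎

## A Proofs for the Reduction

### A.1 Proof of Lemma 2.3

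Let $\mathcal M$ average the preceding $T_0=\lceil s^{-2}\rceil$ samples. Apply the strictly causal filter $I-(I-\mathcal M)^{\lceil\beta\rceil}$ to the observations (2.3), and let $D_t$ be its error in estimating $H_t$.

The weights occupy $O(T_0)$ lags, and both their maximum and their total variation are $O(1/T_0)$. The noise part of $D_t$ thus has variance $O(1/(T_0\eta s))=O(s)$, and its increment over $r$ steps has variance $O(sr/T_0)$.

The signal part has spectral density on $\mathbb R$ at most
$$C\min(1,T_0|\omega|)^{2\lceil\beta\rceil}\,\varepsilon^{\beta-1}|\omega|^{-\beta},$$
whose integral is $O((\varepsilon T_0)^{\beta-1})=O(s)$. Taking an increment multiplies the density by at most $C|r\omega|^\nu$. Since $\nu<\min(1,\beta-1)$,
$$\mathbf E\|D_t\|^2\le Cs,\qquad\mathbf E\|D_{t+r}-D_t\|^2\le Cs(rs^2)^\nu.$$
Further observations only reduce a Gaussian posterior covariance, so $\Sigma_t\preceq CsI$.

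Now let $u=t+r$ and $\tilde E=H_t-\mathbf E[H_t|\mathcal F_{u-1}]$. Then $\tilde E-E_u$ is the residual of $D_t-D_u$ after conditioning on $\mathcal F_{u-1}$, so $\mathbf E\|\tilde E-E_u\|^2\le Cs(rs^2)^\nu$. By orthogonality,
$$\mathbf E\|E_t-\tilde E\|^2=\mathbf E\|E_t\|^2-\mathbf E\|\tilde E\|^2\le\mathbf E\|E_t\|^2-\mathbf E\|E_u\|^2+Cs(rs^2)^{\nu/2}.$$
On averaging over $t$, the difference on the right telescopes to $O(rs/n)$. This is absorbed in the last term because $n\ge s^{-4}$. The triangle inequality completes the proof. ∎

### A.2 Proof of Lemma 2.4

Let $\mathsf G$ be any discrete random variable. Let $p_t$ be output densities determined by the fading path, by $\mathsf G$, and by independent auxiliary randomness. Revealing $\mathsf G$ lowers the output entropy by at most its entropy $\operatorname{Ent}(\mathsf G)$. Since $I(\mathsf m;Y^n)\le I(\mathsf m;Y^n|H^n)$,
$$\mathsf C(\varepsilon)-2s^2\le\overline{\mathbf E}[-\log p_t(Y_t)]-N\log\pi e+\operatorname{Ent}(\mathsf G)/n.\tag{A.1}$$
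Define
$$\psi_t(h)=-\log\det\Omega(h)+Y_t^*\Omega(h)Y_t-N-\mu\|X_t\|^2.$$
For $p_t=\mathcal{CN}(0,\Omega(h)^{-1})$ we have $-\log p_t(Y_t)-N\log\pi e=\psi_t(h)+\mu\|X_t\|^2$. By (2.1),
$$\begin{aligned}\mathbf E[\psi_t(H_t)\,|\,\mathcal F_{t-1},H_t]&=V(H_t)-X_t^*\Lambda(H_t)X_t,\\ \mathbf E[\psi_t(\hat H_t)\,|\,\mathcal F_{t-1}]&=V(\hat H_t)-X_t^*\Lambda(\hat H_t)X_t+\gamma_t\operatorname{tr}\Omega(\hat H_t).\end{aligned}\tag{A.2}$$

Take $\mathsf G$ constant, $\Omega=\Omega(H_t)$, and
$$p_t=(1-s^2)\,\mathcal{CN}(0,\Omega^{-1})+s^2\,\mathcal{CN}(0,2\Omega^{-1}).$$
Bounding the mixture below by its larger term, (A.1) and (A.2) give
$$\mathsf R(\varepsilon)+4s^2\ge\overline{\mathbf E}\Big[X_t^*\Lambda(H_t)X_t+\big(\tfrac12Y_t^*\Omega Y_t-C\log\tfrac1s\big)_+\Big].$$
By Jensen's inequality in $Z_t$ and the last identity of (2.1), the right side is at least $\overline{\mathbf E}(\mu\|X_t\|^2/2-C\log(1/s))_+$. So, for a large constant $C_1$,
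$$\overline{\mathbf E}(1+\|X_t\|^2)\,\mathbf 1\{\|X_t\|^2>C_1\log(1/s)\}=O(s).$$
Since $\mathbf E[\Xi_t\zeta_t|\mathcal F_{t-1}]\le C\sqrt s$, these large symbols contribute $O(s^{3/2})$ to the quantity in the lemma.

For the remaining symbols, suppose $\overline{\mathbf E}\zeta_t=O(s^{1+\delta})$ and split according to whether $\Xi_t\le s^{-\delta/2}$. By tameness, they contribute $O(s^{1+\delta/2}\log(1/s))$. ∎

### A.3 Proof of Proposition 2.1

We would like to use $\Omega(\hat H_t)$ in (A.1), but $\hat H_t$ depends on the message. Instead we reveal one quantized filtering error per $L$ symbols. Taking that error from the future makes it conditionally centered, which removes the first-order term.

Let $\upsilon$ be uniform on $(0,1)$, and lay down a grid of spacing $L$ with a uniform offset. Both are independent of everything else, and we include them in every $\mathcal F_t$. Put $\chi_t=\mathbf 1\{\chi(\hat H_t)>\upsilon\}$. Let $u=u(t)$ be the first grid point after $t$, so that $u-t$ is uniform on $1,\dots,L$. Lemma 2.3 and (1.2) give
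$$\overline{\mathbf E}\|E_u-E_t\|^2=O(s^{1+}),\qquad\overline{\mathbf E}|\chi_u-\chi_t|\le C\,\overline{\mathbf E}\|\hat H_u-\hat H_t\|=O(s^{1/2+}).\tag{A.3}$$
By Lemma 2.1(c), applied in both directions,
$$\psi_t(h+D)-\psi_t(h)\le C(\|D\|+\|D\|^2)\big(1+Y_t^*\Omega(h)Y_t\big).\tag{A.4}$$
We also have $Y_t^*\Omega(H_t)Y_t\le2\mu\|X_t\|^2+2\|Z_t\|^2$.

Let $\mathsf G$ list the matrices $\chi_uE_u$ at the grid points, rounded to precision $s^2$. Each has entropy $O(\log(1/s))$, so $\operatorname{Ent}(\mathsf G)/n=o(s)$. Use the Gaussian density with precision $\Omega(H_t-\mathsf G_u)$ in (A.1). By (A.4) and Lemma 2.1(c), rounding costs $O(s^2)$. Hence
$$\mathsf R(\varepsilon)\ge\mathbf EV(H)-\overline{\mathbf E}\,\psi_t(H_t-\chi_uE_u)-o(s).\tag{A.5}$$

*On the event $\chi_t=0$.* By (A.4),
$$\psi_t(H_t-\chi_uE_u)\le\psi_t(H_t)+(1+\|X_t\|^2)\,\Xi_t\zeta_t,$$
with $\Xi_t$ tame and $\zeta_t=|\chi_u-\chi_t|(\|E_u\|+\|E_u\|^2)$. Conditioning on $\mathcal F_{u-1}$ and using (A.3) gives $\overline{\mathbf E}\zeta_t=O(s^{1+})$ and $\mathbf E[\zeta_t^2|\mathcal F_{t-1}]\le Cs$. By Lemma 2.4, the error averages to $o(s)$.

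*On the event $\chi_t=1$.* Now $\hat H_t$ lies in the support of $\chi$, so $1+\|Y_t\|^2\le(1+\|X_t\|^2)\Xi_t$ with $\Xi_t$ tame. Write
$$\psi_t(h)=V(h)+\operatorname{tr}\Omega(h)(Y_tY_t^*-I)-\mu\|X_t\|^2.$$
Both $V$ and $\Omega$ are smooth near the support of $\chi$. Globally, $V$ is Lipschitz and $\Omega$ is bounded. Hence, for every $D$,
$$\psi_t(\hat H_t+D)\le\psi_t(\hat H_t)+d\psi_t(\hat H_t)[D]+C(1+\|Y_t\|^2)\|D\|^2,$$
and $\|d\psi_t(\hat H_t)\|\le C(1+\|Y_t\|^2)$.

Take $D=E_t-\chi_uE_u$. The quadratic term averages to $o(s)$, by (A.3) and Lemma 2.4 with $\zeta_t=\chi_t\|D\|^2$.

For the linear term, condition on $\mathcal F_{t-1}$ and $Y_t$. Since $u>t$, the matrix $\chi_uE_u$ has conditional mean zero. The conditional mean of $D$ is therefore
$$\Delta_t=\frac{(Y_t-\hat H_tX_t)X_t^*\Sigma_t}{1+\gamma_t},\qquad\text{and}\qquad\mathbf E[\|\Delta_t\|^2|\mathcal F_{t-1}]\le\frac{Cs\,\gamma_t}{1+\gamma_t}.$$
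Lemma 2.2 gives $\overline{\mathbf E}\|\Delta_t\|=O(s^{1+})$. So Lemma 2.4 makes the linear term $o(s)$ as well.

*Combining the two cases.* We have shown that
$$\overline{\mathbf E}\,\psi_t(H_t-\chi_uE_u)\le\overline{\mathbf E}\big[(1-\chi_t)\psi_t(H_t)+\chi_t\psi_t(\hat H_t)\big]+o(s).$$
Furthermore $\overline{\mathbf E}\gamma_t=o(s)$, by Lemmas 2.2 and 2.4 applied to
$$\zeta_t=\frac{\gamma_t}{1+\|X_t\|^2}\le\min\Big(Cs,\frac{\gamma_t}{1+\gamma_t}\Big).$$
Substitute (A.2) into (A.5), drop the nonnegative term $(1-\chi_t)X_t^*\Lambda(H_t)X_t$, and integrate over $\upsilon$. This gives
$$\mathsf R(\varepsilon)\ge\overline{\mathbf E}\,\chi(\hat H_t)\big[X_t^*\Lambda(\hat H_t)X_t+\mathcal J(\hat H_t,\Sigma_t)\big]-o(s).$$
Lemma 2.1(b) and $\Sigma_t\preceq CsI$ yield (2.4). ∎

## B Wiener Filtering

### B.1 Proof of Lemma 3.1

The Yovits–Jackson formula [21, 10] states the following. A stationary Gaussian process with integrable spectral density $S_0$, observed in white noise of intensity $1/q$, has causal mean square error
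$$q^{-1}\int\log(1+qS_0)\,\frac{d\omega}{2\pi}.$$
Let $e_\delta(q)$ be this error for $S_\delta=\sigma/(\delta+|\omega|^\beta)$. Its descriptions by the best linear filter and by the posterior precision are
$$\begin{aligned}e_\delta(q)&=\min_{k\in L^2(0,\infty)}\Big\{\int|1-\hat k|^2S_\delta\,\frac{d\omega}{2\pi}+\frac{\|k\|_2^2}q\Big\}\\&=\sup_{\varphi\in C_c^\infty}\Big\{2\varphi(0)-\int\frac{|\hat\varphi|^2}{S_\delta}\frac{d\omega}{2\pi}-q\int_{-\infty}^0\varphi^2\Big\}.\end{aligned}$$
The second line uses the density of $C_c^\infty$ in the Cameron–Martin space, which here is the Sobolev space of order $\beta/2$. Since $\int_0^\infty\log(1+x^{-\beta})\,dx=\pi/\sin(\pi/\beta)$, we have $e_\delta(q)\uparrow e(q)\triangleq Aq^{1/\beta-1}$ as $\delta\downarrow0$.

*First inequality.* Exchanging the suprema over $\delta$ and $\varphi$ gives
$$e(q)=\sup_\varphi\{2\varphi(0)-\|\varphi\|_\beta^2-q\,p(\varphi)\},\qquad p(\varphi)=\int_{-\infty}^0\varphi^2.$$
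Take a maximizing sequence $\varphi_m$ at $q_\star$. The corresponding affine minorants of $e$ become tight at $q_\star$, so their slopes tend to $e'(q_\star)=-1$. Thus $p(\varphi_m)\to1$ and $2\varphi_m(0)-\|\varphi_m\|_\beta^2\to e(q_\star)+q_\star=c_\beta$. Dividing $\varphi_m$ by $\max(1,\sqrt{p(\varphi_m)})$ enforces the constraint.

*Second inequality.* The optimal filters for $S_\delta$ at $q_\star$ are bounded in $L^2(0,\infty)$. Let $k_0$ be a weak limit as $\delta\downarrow0$. Lower semicontinuity and monotone convergence give $J(k_0)+\|k_0\|_2^2/q_\star\le e(q_\star)$.

Choose a probability density $\rho\in C_c^\infty(0,\infty)$, and define $k$ by
$$1-\hat k(\omega)=(1-\hat k_1(\omega))\,(1-\hat\rho(T\omega))^{\lceil\beta\rceil}.$$
With $k_1=k_0$ and $T\to\infty$, we have $k\to k_0$ in $L^2$, and $J(k)\to J(k_0)$ by dominated convergence. For fixed $T$, both $J(k)$ and $\|k\|_2$ are continuous in $k_1\in L^2$, because $|1-\hat\rho(T\omega)|^{2\lceil\beta\rceil}|\omega|^{-\beta}$ is bounded and integrable. We may therefore take $k_1\in C_c^\infty(0,\infty)$, and then $k\in C_c^\infty(0,\infty)$. ∎

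### B.2 Proof of Lemma 5.1

We compare the posterior mean with an explicit estimator. Define the pseudo-observations
$$O_t=\hat H_t+(Y_t-\hat H_tX_t)X_t^*Q_t^{-1}=H_t+\xi_t,$$
where
$$\xi_t=E_t(X_tX_t^*Q_t^{-1}-I)+Z_tX_t^*Q_t^{-1}.$$
Given the whole fading path, the $\xi_t$ are martingale differences. The Gaussian fourth-moment identity gives their conditional second moment:
$$\mathbf E[\xi_t^*\xi_t\,|\,\mathcal F_{t-1},H(\cdot)]=\big(N+\|E_tQ_t^{1/2}\|^2\big)Q_t^{-1}\preceq\frac{N+C\|E_t\|^2}{sq_\star}\,b(\hat H_t)^{-\beta}.\tag{B.1}$$
Also $\mathbf E\|\xi_t\|^4\le Cs^{-2}$, since $Q_t$ is bounded, $Q_t^{-1}\preceq Cs^{-1}I$ and $\Sigma_t\preceq I$.

For each value $b$ of $b(\cdot)$, define matrix weights $K_r(b)=s^2b\,k(s^2rb)$. They vanish for $r>T_1$, where $T_1=O(s^{-2})$. For $t>T_1$, put $t_0=t-T_1$ and $b_0=b(\hat H_{t_0})$, and let
$$\check H_t=\sum_{r=1}^{T_1}O_{t-r}K_r(b_0).$$
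Then
$$H_t-\check H_t=B_t(b_0)-\sum_r\xi_{t-r}K_r(b_0),\qquad B_t(b)\triangleq H_t-\sum_rH_{t-r}K_r(b).\tag{B.2}$$

*The bias.* Fix $b$ and diagonalize it, so that $b$ is a scalar on each column. By Poisson summation, the transfer function of the weights equals $\hat k(\omega/(bs^2))+O(s^2)$ for $|\omega|\le\pi$, and it is bounded everywhere. The spectral mass of the fading outside $[-\pi,\pi]$ is $O(\varepsilon^{\beta-1})=o(s)$. After rescaling frequency by $s^2$, A2 and dominated convergence give
$$\mathbf E\,B_t(b)^*B_t(b)=s\,N J(k)\,b^{1-\beta}+o(s).\tag{B.3}$$

Frequencies with $|\omega|\le\sqrt a\,s^2$ carry $o(s)$ of this variance. The remaining frequencies carry $o(1)$ of the variance of $H_{t_0}$. By Cauchy–Schwarz on each range, $B_t(b)/\sqrt s$ and $H_{t_0}$ are asymptotically uncorrelated. Being jointly Gaussian, they are asymptotically independent.

*A first bound.* Burkholder's inequality, (B.3) and the finite range of $b(\cdot)$ give $\mathbf E\|H_t-\check H_t\|^4\le Cs^2$. The posterior mean minimizes the conditional squared error, so
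$$\mathbf E(\operatorname{tr}\Sigma_t)^2\le Cs^2\qquad(t>T_1).\tag{B.4}$$
Since $T_1/n=O(s^2)$, the first claim of the lemma follows.

*The sharp bound.* Let $t>2T_1$. By (B.4) and $\varepsilon T_1\to0$, we have $\hat H_u-H_{t_0}\to0$ in probability, uniformly over $t_0\le u\le t$. Hence, for each such $u$, $b(\hat H_u)=b(H_{t_0})$ with probability tending to one.

Put $W_0=W(\hat H_{t_0})$. After multiplication by $W_0^{1/2}$, the two terms of (B.2) are orthogonal, by the martingale property. For the first term, use (B.3) and asymptotic independence. For the second, use (B.1) and $s^{-2}\sum_rK_r(b)^2\to\|k\|_2^2\,b$. We obtain
$$N\,\mathbf E\operatorname{tr}W_0\Sigma_t\le\mathbf E\|(H_t-\check H_t)W_0^{1/2}\|^2\le s\,Ne_k\,\mathbf E\operatorname{tr}W(H)b(H)^{1-\beta}+o(s).$$

Finally, $H_{t_0}$ is almost surely regular. By Lemma 2.1, the ratio
$$\frac{|\mathcal J'(\hat H_t,\Sigma_t)-\operatorname{tr}W_0\Sigma_t|}{\operatorname{tr}\Sigma_t}$$
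is bounded and tends to zero in probability. Cauchy–Schwarz and (B.4) show that its numerator has expectation $o(s)$. The first $2T_1$ symbols contribute $O(s^2)$ to the time average. ∎
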